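\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\xb{{\mathbf x}}
\def\vb{{\mathbf v}}
\def\zerob{{\mathbf 0}}
\def\Real{{\mathbb{R}}}
\def\Ocal{\mathcal{O}}
\def\Rcal{\mathcal{R}}
\def\Rhat{\widehat{\mathcal{R}}}
\def\Bcal{\mathcal{B}}
\def\Xcal{\mathcal{X}}
\def\defin{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Analysis of Adaptive Online Gradient Descent\\ with Long-term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jenatton, Huang and Archambeau (2015) that their adaptive primal-dual algorithm, run with any $\beta\in(0,1)$, has regret $\Ocal(T^{\max\{\beta,1-\beta\}})$ and cumulative constraint violation $\Ocal(T^{1-\beta/2})$. The algorithm, its parameters and the assumptions are unchanged. The proof starts from the fact that the dual iterate, multiplied by the round number, is exactly a queue. Squaring the queue recursion and applying the Cauchy--Schwarz inequality then replaces the saddle-point analysis. We recover the stated violation bound, constants included, for every $\beta$, and the stated regret bound for $\beta\le 1/2$. For $\beta>1/2$ one coefficient of the stated regret bound is too small by a factor of two. We prove the bound with this coefficient corrected, and show by an example that no smaller correction is valid.
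\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a learner picks a point $\xb_t$ in each of $T$ rounds and then pays $f_t(\xb_t)$, where the convex loss $f_t$ may be chosen by an adversary. Its regret is the amount by which its total payment exceeds that of the best fixed point of a convex set $\Xcal$. Zinkevich~\cite{Zinkevich} showed that gradient steps followed by projections onto $\Xcal$ have regret $\Ocal(T^{1/2})$.

Projecting onto $\Xcal=\{\xb: g(\xb)\le 0\}$ can cost far more than a gradient step. Mahdavi, Jin and Yang~\cite{Mahdavi} therefore projected only onto a ball containing $\Xcal$, and asked that the cumulative violation $\sum_t g(\xb_t)$ be small. Their descent-ascent method on a regularized Lagrangian has regret $\Ocal(T^{1/2})$ and violation $\Ocal(T^{3/4})$ when $T$ is known. Jenatton, Huang and Archambeau~\cite{JHA} let the step sizes and the regularization vary with the round. Their main theorem gives explicit bounds of orders $T^{\max\{\beta,1-\beta\}}$ and $T^{1-\beta/2}$ for the resulting algorithm, at all horizons simultaneously. Its proof treats the multiplier as a second online learner with strongly concave payoffs, and passes through five lemmas and three conditions on the step sizes.

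Later work obtained shorter analyses or better rates by changing the algorithm. Yuan and Lamperski~\cite{Yuan} reached the same exponents with a multiplier proportional to the current violation, which leaves no dual recursion to analyze. Yu and Neely~\cite{YuNeely} used virtual queues to obtain bounded violation under Slater's condition. Sinha and Vaze~\cite{SinhaVaze} combined a queue with an exponential potential to obtain regret $\Ocal(T^{1/2})$ and violation $\Ocal(T^{1/2}\log T)$, even for adversarial constraints; horizon-free algorithms in this line appear in~\cite{Sarkar,YuLeeLee}. These results concern other iterates and do not imply the theorem of~\cite{JHA}. The only earlier proof of that theorem that we know of is the original one.

\medskip
\noindent\textbf{Contributions:} We observe that the algorithm of~\cite{JHA} is already a queue-based method: a rescaling of the multiplier makes the regularization term cancel from its update. This reduces the dual analysis to one scalar lemma, which needs no Lagrangian, no comparator multiplier and no strong concavity. Adding it to the textbook estimate for gradient descent proves the theorem. We also correct one constant in the statement and show that the corrected value is optimal.

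The tools are classical. Lemma~\ref{lem:primal} is Zinkevich's argument~\cite{Zinkevich}. Squaring a queue recursion and adding the result to a cost bound is the drift-plus-penalty method~\cite{Neely}, used for OCO in~\cite{YuNeely,SinhaVaze}. The potential ``squared partial sum divided by time'' occurs in Elliott's proof of Hardy's inequality~\cite{Elliott}. That steps of order $1/t$ turn quadratic regularization into averaging is familiar from, e.g.,~\cite{Pegasos}. Reading both guarantees off one joint inequality follows~\cite{Mahdavi,JHA}. Our part is to identify the queue in this algorithm and to derive Lemma~\ref{lem:dual} from it.

\section{Online Convex Optimization with Long-term Constraints}

\subsection{Preliminaries}\label{sec:prelim}

We keep the assumptions of~\cite{JHA}. Let $g_1,\dots,g_m:\Real^d\to\Real$ be convex, let $g\defin\max_j g_j$, and suppose that
\[
\emptyset\neq\Xcal\defin\{\xb\in\Real^d: g(\xb)\le 0\}\ \subseteq\ \Bcal\defin\{\xb\in\Real^d:\|\xb\|_2\le R\}.
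\]
The losses $f_t:\Real^d\to\Real_+$ are convex, and $\nabla$ denotes an arbitrary subgradient. The positive constants $R,G,D,F$ are such that, for all $\xb,\xb'\in\Bcal$ and all $t$ and $j$,
\[
\|\nabla f_t(\xb)\|_2\le G,\qquad \|\nabla g_j(\xb)\|_2\le G,\qquad |g_j(\xb)|\le D,\qquad |f_t(\xb)-f_t(\xb')|\le F.
\]
On $\Bcal$ we then have $|g|\le D$, and also $\|\nabla g\|_2\le G$, because a subgradient of $g$ is a convex combination of subgradients of the $g_j$. We write $[u]_+\defin\max\{u,0\}$, and $\Pi_\Bcal$ for the Euclidean projection onto $\Bcal$.

\subsection{Problem Statement}

Fix a horizon $T\ge1$, which the learner does not know, and a minimizer $\xb^\star$ of $\sum_{t=1}^T f_t$ over $\Xcal$. Put $\Delta f_t\defin f_t(\xb_t)-f_t(\xb^\star)$. The learner plays in $\Bcal$, and the two quantities to be bounded are the regret $\sum_{t=1}^T\Delta f_t$ and the violation $\sum_{t=1}^T g(\xb_t)$. The latter dominates $\sum_{t=1}^T g_j(\xb_t)$ for each $j$.

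\section{The Adaptive Online Algorithm in a Queue Formulation}

The algorithm of~\cite{JHA} starts from $\xb_1=\zerob$ and $\lambda_1=0$. For $t\ge 1$ it computes
\begin{align*}
\xb_{t+1}&=\Pi_\Bcal(\xb_t-\eta_t\vb_t),\qquad\text{where }\vb_t\defin\nabla f_t(\xb_t)+\lambda_t\nabla g(\xb_t),\\
\lambda_{t+1}&=\big[\lambda_t+\mu_t\big(g(\xb_t)-\theta_t\lambda_t\big)\big]_+,
\end{align*}
with the parameters
\begin{equation}\label{eq:params}
\theta_t=\frac{6RG}{t^\beta},\qquad \eta_t=\frac{R}{G\,t^\beta},\qquad \mu_t=\frac{1}{\theta_t(t+1)}.
\end{equation}
Multiply the update of $\lambda$ by $t+1$. The right-hand side becomes $[t\lambda_t+g(\xb_t)/\theta_t]_+$, so $Q_t\defin(t+1)\lambda_{t+1}$ satisfies
\begin{equation}\label{eq:queue}
Q_0=0,\qquad Q_t=\Big[Q_{t-1}+\frac{g(\xb_t)}{\theta_t}\Big]_+,\qquad \lambda_t=\frac{Q_{t-1}}{t}.
\end{equation}
This is Lindley's recursion~\cite{Lindley} for a queue with net arrivals $g(\xb_t)/\theta_t$. It is all that we shall use about the multipliers.

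\subsection{Main Results}\label{sec:main}

We prove the following in Section~\ref{sec:analysis}.

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$ and run the algorithm with the parameters~\eqref{eq:params}. Then, for every $T\ge1$,
\[
\sum_{t=1}^T\Delta f_t\ \le\ \Rhat_T\defin\Big[2RG+\frac{D^2}{12\beta RG}\Big]T^\beta+\frac{RG}{1-\beta}\,T^{1-\beta}
\]
and
\[
\sum_{t=1}^T g(\xb_t)\ \le\ \sqrt{\frac{12RG}{1-\beta}\big(\Rhat_T+FT\big)\,T^{1-\beta}}.
\]
\end{theorem}

The two bounds are of orders $T^{\max\{\beta,1-\beta\}}$ and $T^{1-\beta/2}$. To compare constants, recall that Theorem~1 of~\cite{JHA} asserts\footnote{Statements, constants and numbering are quoted from the arXiv version of~\cite{JHA}, dated December 2015.}
\begin{align}
\sum_{t=1}^T\Delta f_t&\le\Rcal_T^f\defin\Big[RG+\frac{D^2}{6\beta RG}\Big]T^\beta+\frac{2RG}{1-\beta}\,T^{1-\beta},\label{eq:oldf}\\
\sum_{t=1}^T g(\xb_t)&\le\sqrt{\frac{24RG}{1-\beta}\big(\Rcal_T^f+FT\big)\,T^{1-\beta}}.\label{eq:oldg}
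\end{align}
\begin{itemize}
\item For every $\beta$ we have $\Rhat_T\le2\Rcal_T^f$ term by term. Hence Theorem~\ref{thm:main} implies~\eqref{eq:oldg} exactly as stated.
\item For $\beta\le1/2$ we have $T^\beta\le T^{1-\beta}/(1-\beta)$, and so $\Rhat_T\le\Rcal_T^f$. Hence Theorem~\ref{thm:main} implies~\eqref{eq:oldf} exactly as stated.
\item For $\beta>1/2$, Theorem~\ref{thm:main} implies~\eqref{eq:oldf} with the first term $RG$ of the bracket replaced by $2RG$. Without this change~\eqref{eq:oldf} is false, and no factor smaller than $2$ repairs it (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Analysis and Proofs}\label{sec:analysis}

We bound the sum $\sum_t\lambda_tg(\xb_t)$ from above using the gradient steps, and from below using the queue. All sums in this subsection run over $t=1,\dots,T$. The upper bound is the usual analysis of online gradient descent.

\begin{lemma}[Gradient steps]\label{lem:primal}
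If $\eta_1\ge\dots\ge\eta_T>0$, then
\[
\sum_t\big(\Delta f_t+\lambda_tg(\xb_t)\big)\ \le\ \frac{2R^2}{\eta_T}+\sum_t\eta_tG^2(1+\lambda_t^2).
\]
\end{lemma}

\begin{proof}
Let $a_t\defin\|\xb_t-\xb^\star\|_2^2\le4R^2$. Convexity and $\lambda_tg(\xb^\star)\le0$ give the first inequality below, and $a_{t+1}\le\|\xb_t-\eta_t\vb_t-\xb^\star\|_2^2$ gives the second:
\[
\Delta f_t+\lambda_tg(\xb_t)\ \le\ \vb_t^\top(\xb_t-\xb^\star)\ \le\ \frac{a_t-a_{t+1}}{2\eta_t}+\frac{\eta_t}{2}\|\vb_t\|_2^2.
\]
Now sum over $t$. We have $\|\vb_t\|_2^2\le2G^2(1+\lambda_t^2)$ and, with $1/\eta_0\defin0$,
\[
\sum_t\frac{a_t-a_{t+1}}{\eta_t}\le\sum_ta_t\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{4R^2}{\eta_T}.\qedhere
\]
\end{proof}

The lower bound uses nothing about the numbers $g(\xb_t)$ except that they lie in $[-D,D]$.

\begin{lemma}[Queue]\label{lem:dual}
If $\theta_1\ge\dots\ge\theta_T>0$ and $S_\theta\defin\sum_t\theta_t$, then the recursion~\eqref{eq:queue} implies
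\[
\frac{1}{S_\theta}\Big[\sum_tg(\xb_t)\Big]_+^2\ \le\ \sum_t\Big(2\lambda_tg(\xb_t)-\theta_t\lambda_t^2+\frac{D^2}{t\theta_t}\Big).
\]
\end{lemma}

\begin{proof}
Let $P_t\defin Q_t^2/t$ and $P_0\defin0$. By~\eqref{eq:queue}, $P_t\le\big(t\lambda_t+g(\xb_t)/\theta_t\big)^2/t$. Also $P_{t-1}\ge(t+1)\lambda_t^2$, since $t^2/(t-1)\ge t+1$ for $t\ge2$ and $\lambda_1=0$. Expanding the square and subtracting gives
\begin{equation}\label{eq:drift}
\theta_t(P_t-P_{t-1})\ \le\ 2\lambda_tg(\xb_t)-\theta_t\lambda_t^2+\frac{D^2}{t\theta_t}.
\end{equation}
Put $w_t\defin\theta_t-\theta_{t+1}\ge0$ for $t<T$ and $w_T\defin\theta_T$, so that $\sum_t\theta_t(u_t-u_{t-1})=\sum_tw_tu_t$ whenever $u_0=0$. We use this identity for $u_t=Q_t$, $u_t=t$ and $u_t=P_t$. Since $g(\xb_t)\le\theta_t(Q_t-Q_{t-1})$ by~\eqref{eq:queue}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big[\sum_tg(\xb_t)\Big]_+^2\le\Big(\sum_tw_tQ_t\Big)^2\le\Big(\sum_tw_t\,t\Big)\Big(\sum_tw_tP_t\Big)=S_\theta\sum_t\theta_t(P_t-P_{t-1}).
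\end{equation}
Inserting~\eqref{eq:drift} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add one half of Lemma~\ref{lem:dual} to Lemma~\ref{lem:primal}. The terms $\lambda_tg(\xb_t)$ cancel, and the terms in $\lambda_t^2$ can be dropped because $\eta_tG^2=\theta_t/6\le\theta_t/2$. What remains is
\begin{equation}\label{eq:joint}
\sum_t\Delta f_t+\frac{1}{2S_\theta}\Big[\sum_tg(\xb_t)\Big]_+^2\ \le\ 2RG\,T^\beta+RG\sum_tt^{-\beta}+\frac{D^2}{12RG}\sum_tt^{\beta-1}.
\end{equation}
Comparison with integrals over $[0,T]$ gives $\sum_tt^{-\beta}\le T^{1-\beta}/(1-\beta)$ and $\sum_tt^{\beta-1}\le T^\beta/\beta$. The right-hand side of~\eqref{eq:joint} is therefore at most $\Rhat_T$, which proves the regret bound. The violation bound follows from~\eqref{eq:joint} as well, since $\sum_t\Delta f_t\ge-FT$ and $S_\theta\le6RG\,T^{1-\beta}/(1-\beta)$.
\end{proof}

\subsection{Sharpness of the Corrected Constant}

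The proof of Theorem~\ref{thm:main} is complete. We now show that its one departure from~\eqref{eq:oldf} cannot be avoided. The adversary parks the learner at one end of $\Bcal$, waits until the step size is small, and then makes it travel to the other end.

\begin{proposition}\label{prop:sharp}
Let $\beta\in(1/2,1)$ and $c<2$. There are a horizon $T$ and an instance satisfying the assumptions of Section~\ref{sec:prelim} on which the algorithm has
\[
\sum_{t=1}^T\Delta f_t\ >\ \Big[c\,RG+\frac{D^2}{6\beta RG}\Big]T^\beta+\frac{2RG}{1-\beta}\,T^{1-\beta}.
\]
\end{proposition}

\begin{proof}
Choose $\varepsilon\in(0,1]$ with $c+\varepsilon^2/(6\beta)<2$. Take $d=m=1$, $R=G=1$, $F=2$, $D=\varepsilon$ and $g(x)=\varepsilon(|x|-1)$. Then $\Xcal=\Bcal=[-1,1]$, so $\lambda_t=0$ for all $t$. For an integer $n\ge2$, let $k\defin\lfloor2n^\beta\rfloor$ and $T\defin n+k$, and define
\[
f_1(x)=|x+1|,\qquad f_t(x)=0\quad(2\le t\le n),\qquad f_t(x)=|x-1|\quad(n<t\le T).
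\]
The learner pays $1$ in the first round. As $\eta_1=1$, it then plays $x_2=\dots=x_{n+1}=-1$. From there it moves by at most $n^{-\beta}$ per round, so in the last $k$ rounds it pays at least
\[
\sum_{j=0}^{k-1}\big(2-jn^{-\beta}\big)=2k-\frac{k(k-1)}{2n^\beta}\ \ge\ k+1.
\]
The feasible point $x=1$ pays $2$ in total. Hence the regret is at least $k$. As $n\to\infty$ we have $k/T^\beta\to2$, whereas the right-hand side in the statement, divided by $T^\beta$, tends to $c+\varepsilon^2/(6\beta)<2$.
\end{proof}

For a numerical instance, take $\beta=2/3$, $\varepsilon=1$ and $n=8000$. Then $T=8800<21^3$ and the regret is at least $800$, while $\Rcal_T^f=\frac54T^{2/3}+6T^{1/3}<678$. The factor is lost in Lemma~4 of~\cite{JHA}, where the term $R^2U_\eta$ corresponds to bounding $\|\xb_t-\xb^\star\|_2^2$ by $2R^2$, although this quantity can equal $4R^2$. None of the rates in~\cite{JHA} is affected.

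\section{Discussion}

We close by comparing the two proofs and recording three consequences of the new one.

\paragraph{What has been removed?}
The estimate for the gradient steps is common to both proofs. On the dual side, \cite{JHA} introduces a free multiplier $\lambda$ and tracks $(\lambda-\lambda_t)^2$ by strong concavity. It then bounds the dual gradient, bounds the Lagrangian gap from below, and maximizes over $\lambda$, with conditions \textbf{C1}--\textbf{C3} absorbing the leftover terms. Here the two displays~\eqref{eq:drift} and~\eqref{eq:cs} do this work. The regularizer cancels in~\eqref{eq:queue} before anything is estimated, so the error term $\mu_t\theta_t^2\lambda_t^2$, which ties the three parameter sequences together in \textbf{C2}, never arises. For the same reason the coefficient of $D^2$ is halved. The only checks left are that $\eta_t$ and $\theta_t$ decrease and that $1/6\le1/2$.

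\paragraph{How large can the multipliers be?}
Adding one half of the sum of~\eqref{eq:drift} directly to Lemma~\ref{lem:primal} gives $\sum_{t=1}^Tw_tP_t\le2(\Rhat_T+FT)$. All terms on the left are non-negative, and the last one is at least $T\theta_T\lambda_{T+1}^2$. Hence
\[
\lambda_{T+1}^2\le\frac{\Rhat_T+FT}{3RG\,T^{1-\beta}}=\Ocal(T^\beta),
\]
without Slater's condition or any lower bound on $\|\nabla g\|_2$.

\paragraph{Violation over a window.}
For $1\le s\le T$, summation by parts gives
\[
\sum_{t=s}^Tg(\xb_t)\le\sum_{t=s}^Tw_tQ_t-\theta_sQ_{s-1}\le\sum_{t=1}^Tw_tQ_t .
\]
So~\eqref{eq:cs}, and with it the violation bound of Theorem~\ref{thm:main}, also holds for $\sum_{t=s}^Tg(\xb_t)$. In particular, the guarantee does not rely on slack accumulated in early rounds.

\paragraph{Strongly convex losses.}
When each $f_t$ is $\sigma$-strongly convex, \cite{JHA} takes $\eta_t=1/(\sigma t)$ and $\theta_t=6G^2/(\sigma t^\beta)$, still with $\mu_t=1/(\theta_t(t+1))$. Then~\eqref{eq:queue} and Lemma~\ref{lem:dual} apply as they stand. In the proof of Lemma~\ref{lem:primal}, strong convexity contributes an extra $-\sigma a_t/2$, so the terms in $a_t$ sum to $-\sigma Ta_{T+1}/2\le0$. Since $\eta_tG^2\le\theta_t/6$, adding the two estimates as before yields
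\[
\sum_{t=1}^T\Delta f_t+\frac{1}{2S_\theta}\Big[\sum_{t=1}^Tg(\xb_t)\Big]_+^2\ \le\ \frac{G^2}{\sigma}(1+\log T)+\frac{\sigma D^2}{12\beta G^2}\,T^\beta .
\]
This gives regret $\Ocal(T^\beta)$ and violation $\Ocal(T^{1-\beta/2})$, as in~\cite{JHA}.

\begin{thebibliography}{99}

\bibitem{Elliott}
E.~B. Elliott.
A simple exposition of some recently proved facts as to convergency.
\emph{Journal of the London Mathematical Society}, 1:93--96, 1926.

\bibitem{JHA}
R.~Jenatton, J.~Huang, and C.~Archambeau.
Adaptive algorithms for online convex optimization with long-term constraints.
arXiv:1512.07422, 2015. Conference version in \emph{Proceedings of ICML}, PMLR 48:402--411, 2016.

\bibitem{Lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem{Mahdavi}
M.~Mahdavi, R.~Jin, and T.~Yang.
Trading regret for efficiency: online convex optimization with long term constraints.
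\emph{Journal of Machine Learning Research}, 13:2503--2528, 2012.

\bibitem{Neely}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}.
Morgan \& Claypool, 2010.

\bibitem{Sarkar}
D.~Sarkar and A.~Sinha.
Optimal anytime algorithms for online convex optimization with adversarial constraints.
arXiv:2510.22579, 2025.

\bibitem{Pegasos}
S.~Shalev-Shwartz, Y.~Singer, N.~Srebro, and A.~Cotter.
Pegasos: primal estimated sub-gradient solver for SVM.
\emph{Mathematical Programming}, 127:3--30, 2011.

\bibitem{SinhaVaze}
A.~Sinha and R.~Vaze.
Optimal algorithms for online convex optimization with adversarial constraints.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2310.18955.

\bibitem{YuNeely}
H.~Yu and M.~J. Neely.
A low complexity algorithm with $O(\sqrt{T})$ regret and $O(1)$ constraint violations for online convex optimization with long term constraints.
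\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1604.02218.

\bibitem{YuLeeLee}
K.~Yu, J.~Lee, and D.~Lee.
Constrained online convex optimization without Slater's condition.
arXiv:2606.31480, 2026.

\bibitem{Yuan}
J.~Yuan and A.~Lamperski.
Online convex optimization for cumulative constraints.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1802.06472.

\bibitem{Zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{Proceedings of ICML}, pages 928--936, 2003.

\end{thebibliography}

\end{document}
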